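# Universal Adaptive Submodularity: Characterization and Applications in Active Learning and Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy selection of queries is near-optimal when the objective is adaptive submodular. Only a few measures of uncertainty are known to have this property, each by its own calculation. We determine all measures of the version space that have it for every pool of queries. It suffices to check the queries that ask about a single hypothesis, and for smooth measures the test is a linear differential inequality. In particular, edge cutting with a general loss qualifies exactly when the loss obeys the Cover–Hart inequality, as all metrics and squared error do. We use the characterization to find the best adaptive submodular proxies for decision making and for identification, with lower bounds that apply to every proxy. We also answer a question of Golovin and Krause on worst-case cost. A guarantee that does not involve the smallest probability is impossible in general unless P = NP, but the greedy policy has one on the class we characterize.

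## 1 Introduction

Learning and diagnosis often call for a sequence of tests, each chosen in light of earlier answers, that removes uncertainty as quickly as possible. Golovin and Krause (2011) showed that the greedy choice is near-optimal whenever the objective is *adaptive submodular*. They verified this for the probability mass of the version space, and observed that other goals may be reached through a suitable proxy. Known proxies include equivalence class edge cutting (Golovin et al., 2010), hyperedge cutting (Javdani et al., 2014), and products of edge cutting objectives (Chen et al., 2015).

These examples share a feature that the definition does not demand: they are adaptive submodular whatever queries happen to be available. We call such measures of uncertainty *universal*. In this paper we ask which measures are universal, and give a complete answer.

Consider first a learner for whom some mistakes are worse than others. A natural objective weights each pair of surviving hypotheses by the loss incurred in confusing them. Cuong et al. (2014) analyzed this objective in the worst case. We show that it is universal precisely when the loss satisfies the inequality that Cover and Hart (1967) used to study nearest neighbor prediction. This gives average-case guarantees for Hamming loss, every other metric, and squared error.

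Next, suppose we may stop once a single decision suits all surviving hypotheses. The greedy guarantee is logarithmic in the ratio $Q/\eta$ between the proxy's goal value and its smallest shortfall from that value. Published proxies have $Q/\eta\le p_{\min}^{-k}$, where $k$ grows with the overlap among decisions. We determine the least possible exponent for every stopping rule.

Finally, suppose we must identify the hypothesis under a skewed prior. We determine the least possible $\log(Q/\eta)$ for every prior, up to a factor of two and an additive constant. It can be linear in the number of hypotheses, although the problem has logarithmic approximations.

Our contributions, listed in Table 1, are as follows.

- We characterize the universal measures, and show that they admit products and truncation.
- We obtain new adaptive submodular objectives, and optimal proxies for two standard problems.
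- We remove the smallest probability from the worst-case guarantee for universal measures, and prove that this cannot be done in general.

| Name | New result | Location |
|---|---|---|
| Characterization | Point queries suffice; a differential test | §3 |
| Worst-case cost | Factor $2+2.45\ln(Q/\eta)$ for universal measures | §4 |
| General losses | Universal if and only if Cover–Hart | §5 |
| Decision making | Exact exponent of the best proxy | §6 |
| Identification | Best proxy for each prior | §7 |
| Hardness | No worst-case factor depending only on $Q/\eta$; recognition is coNP-hard | §8 |

*Table 1: The results of this paper.*

### 1.1 Organization

We fix notation in §2, state the characterization in §3, and give its consequences for the greedy policy in §4. Sections 5–7 contain the applications and §8 the hardness results. Related work is discussed in §9, and §10 concludes. The general theorems of §3 and §4 are proved in the Appendix.

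## 2 Adaptive Reduction of Uncertainty

### 2.1 Hypotheses and Queries

Let $H$ be a finite set of hypotheses with a positive prior $p$, whose least value is $p_{\min}$. A *query* is a function on $H$. A *pool* is a finite set of queries $e$ with costs $c(e)>0$. A policy asks queries one at a time and sees their values on a target drawn from $p$. Noisy answers are modeled by making the noise part of the hypothesis.

A *partial realization* $\psi$ is a set of (query, answer) pairs that has positive probability. Its *version space* $V(\psi)$ is the set of hypotheses consistent with it. We write $V+h$ and $V-h$ for adding and removing one element.

### 2.2 Objectives and Uncertainty Measures

An objective $f$ assigns a value to each partial realization. Let $\Delta(e\mid\psi)$ be the conditional expected increase in $f$ from asking $e$ after observing $\psi$. Then $f$ is *adaptive monotone* if $\Delta\ge0$. It is *adaptive submodular* if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e$ is unasked in $\psi'$. An objective that also depends on the target can be replaced by its conditional expectation given $\psi$, which leaves $\Delta$ unchanged.

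An *uncertainty measure* is a function $U:2^H\to\mathbb R_{\ge0}$ with $U(\emptyset)=0$. Its objective is $f_U(\psi)=\max U-U(V(\psi))$. Put $W(V)=p(V)U(V)$. If $e$ splits the version space $V$ into blocks $V_o$, its marginal benefit is

$$
\Delta(e\mid V)=\frac{W(V)-\sum_oW(V_o)}{p(V)}. \tag{1}
$$

### 2.3 Proxies

A *stopping rule* declares certain version spaces *resolved*, including all singletons. A *proxy* for it is an adaptive monotone, adaptive submodular objective with values in $[0,Q]$ that equals $Q$ exactly when the version space is resolved. We write $\eta$ for the least positive value of $Q-f$. A proxy may be tailored to the pool, and need not be a function of the version space.

## 3 Universal Adaptive Submodularity

**Definition (Universality).** An uncertainty measure $U$ is *universal* if $f_U$ is adaptive monotone and adaptive submodular for every pool.

### 3.1 Point Queries Suffice

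The *point query* $e_h$ asks whether the target is $h$. For $h\in V$, define

$$
D_h(V)=\frac{W(V)-W(V-h)}{p(V)}=U(V)-\Big(1-\frac{p(h)}{p(V)}\Big)U(V-h).
$$

When $U$ vanishes on singletons, this is the benefit of $e_h$. We can always pass to the *normalization*

$$
\bar U(V)=U(V)-\sum_{h\in V}\frac{p(h)}{p(V)}\,U(\{h\}),
$$

which vanishes on singletons and, by (1), has the same marginal benefits. Our condition is

$$
D_h(V)\le D_h(V')\qquad\text{whenever } h\in V\subseteq V'. \tag{$\star$}
$$

Let $\mathcal U$ be the set of uncertainty measures that satisfy $(\star)$.

**Theorem 1.** *Every member of $\mathcal U$ is universal and nondecreasing. For any uncertainty measure $U$, the following are equivalent:*

1. *$U$ is universal.*
2. *$f_U$ is adaptive submodular for the pool of point queries.*
3. *$\bar U\in\mathcal U$.*

For example, $U(V)=p(V)$ has $D_h(V)=2p(h)-p(h)^2/p(V)$, which increases with $V$. This recovers the adaptive submodularity behind generalized binary search.

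For nonempty $V$, let $\psi_V$ record the answer "no" to $e_g$ for every $g\notin V$. The next observation lets us prove lower bounds for arbitrary proxies.

**Lemma 2.** *If the pool contains the point queries and $f$ is a proxy, then $U(V)=Q-f(\psi_V)$, with $U(\emptyset)=0$, belongs to $\mathcal U$.*

*Proof.* The answer "yes" resolves the version space, so $\Delta(e_h\mid\psi_V)=D_h(V)$ for $h\in V$. Since $V\subseteq V'$ implies $\psi_{V'}\subseteq\psi_V$, adaptive submodularity gives $(\star)$. ∎

### 3.2 A Differential Test

Often each hypothesis carries a *label* from a finite set $Y$, and only the label matters. Several hypotheses may share a label, for instance when they differ only in their noise. Let $w(V)\in\mathbb R_{\ge0}^Y$ list the prior mass of each label within $V$, and write $s=s(w)=\sum_yw_y$.

Let $u$ be a continuous nonnegative function on $\{w\ge0:s\le1\}$, with $u(0)=0$, that is twice continuously differentiable in the interior. We call $u$ *universal* if $U(V)=u(w(V))$ is universal for every hypothesis set, prior and labeling.

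**Theorem 3.** *The function $u$ is universal if and only if, throughout the interior,*

$$
s^2\,\partial_i\partial_ju+s\,\partial_iu\ \ge\ u\qquad\text{for all } i,j\in Y, \tag{2}
$$

*including $i=j$. In that case every induced $U$ lies in $\mathcal U$, and $u(tw)\le t\,u(w)$ for $0\le t\le1$.*

The last assertion says that tossing an irrelevant fair coin removes at least half of any universal $u$. Thus no nonzero function of the posterior alone is universal.

Some such functions become universal when multiplied by a power of the mass $s$, as we will see in §5. Shannon entropy on two or more labels never does. As $w_i\to0$ with the other coordinates fixed, $\partial_i^2u$ is of order $-1/w_i$ while $\partial_iu=O(\log(1/w_i))$, so (2) fails.

### 3.3 Properties of Universal Measures

A continuous function $F:\mathbb R_{\ge0}^n\to\mathbb R$ is *directionally convex* if $F(x+z)-F(x)$ is nondecreasing in $x$ for each $z\ge0$.

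**Theorem 4.** *Let $F$ be nondecreasing and directionally convex, with $F(0)=0$. If $U_1,\dots,U_n\in\mathcal U$, then $F(U_1,\dots,U_n)\in\mathcal U$.*

Thus $\mathcal U$ is closed under sums and products, which extends the construction of Chen et al. (2015) from edge cutting factors to arbitrary members of $\mathcal U$. It is also closed under $U\mapsto\max(U-\tau,0)$ for $\tau\ge0$, which truncates $f_U$ at a quota. Golovin and Krause (2011, §3.3) state closure under truncation for all adaptive submodular objectives, but it fails in that generality (Esfandiari et al., 2021).

We will also need to know that members of $\mathcal U$ grow with the mass of the version space.

**Lemma 5 (Growth).** *Let $U\in\mathcal U$ and $\emptyset\ne V_0\subseteq\dots\subseteq V_n$, and put $\lambda_t=1-p(V_{t-1})/p(V_t)$. Then*

$$
U(V_n)\ \ge\ \tfrac12\,U(V_0)\prod_{t=1}^n(1+\lambda_t)\ \ge\ \tfrac12\,U(V_0)\,2^{\sum_t\lambda_t}.
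$$

## 4 Guarantees for the Greedy Policy

The greedy policy asks a query that maximizes $\Delta(e\mid\psi)/c(e)$. By Theorem 1, the following results apply to every $U\in\mathcal U$ and every pool.

- With unit costs, $k$ greedy queries achieve at least $1-1/e$ of the best expected reduction in $U$ achievable with $k$ queries. Lazy evaluation is valid (Golovin and Krause, 2011).
- If asking the whole pool always brings $U$ to zero, the greedy policy reaches zero at an expected cost within $4(1+\ln(Q/\eta))$ of the optimum (Al-Thani et al., 2022, Theorem 1.5). Here $Q=U(H)$, and $\eta$ is the least positive value of $U$.

For worst-case cost, Golovin and Krause prove the factor $1+\ln(Q/(\delta\eta))$, where $\delta$ is the least probability of a realization. In their §5.2.3 they ask whether $\delta$ can be dropped for *self-certifying* instances. These include all instances in which $f$ depends only on the observations and can always reach $Q$. For universal measures it can, at the price of a constant.

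**Theorem 6.** *Let $U\in\mathcal U$ with $U(H)>0$, and suppose some policy always brings $U$ to zero at cost at most $k$. Then the greedy policy always does so at cost at most $\big(2+2.45\ln(Q/\eta)\big)k$.*

Theorem 11 will show that the answer is negative without universality.

## 5 Application: Active Learning with General Losses

A *loss* is a symmetric function $L:Y\times Y\to\mathbb R_{\ge0}$ with $L(i,i)=0$. Its *edge cutting* measure is

$$
u_L(w)=\sum_{i,j}w_iw_jL(i,j).
$$

The loss satisfies the *Cover–Hart inequality* if, for every distribution $\mu$ on $Y$ and independent $y,y'\sim\mu$,

$$
\mathbb E\,L(y,y')\ \le\ 2\,\mathbb E\,L(i,y)\qquad\text{for all } i\in Y. \tag{3}
$$

In words, predicting one draw by another costs at most twice as much as any fixed prediction.

**Theorem 7.** *The measure $u_L$ is universal if and only if $L$ satisfies the Cover–Hart inequality.*

*Proof.* Write $w=s\mu$ and divide (2) by $s^2$. It becomes

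$$
2L(i,j)+2\,\mathbb E\,L(i,y)\ge\mathbb E\,L(y,y').
$$

The strongest case is $j=i$, which is (3) for $\mu$ of full support. Continuity extends it to all $\mu$. ∎

Every metric satisfies (3) by the triangle inequality. So does squared Euclidean distance, because

$$
\mathbb E\|y-y'\|^2=2\,\mathbb E\|y-\mathbb Ey\|^2\le2\,\mathbb E\|y-i\|^2.
$$

Hence *the posterior variance times the squared mass of the version space* is universal. Gneiting (2012) studies the cone of losses satisfying (3), including these examples.

For a loss with values in $\{0,1\}$, (3) forces the relation $L=0$ to be transitive. To see this, let $\mu$ be uniform on two labels that have zero loss to $i$. So the objective of Golovin et al. (2010) is the only unweighted example.

The test also covers the determinant used in experimental design. For $Y\subset\mathbb R^d$, put $v_y=(1,y)$ and $M=\sum_yw_yv_yv_y^\top$. Then $u=\det M$ is $s^{d+1}$ times the determinant of the posterior covariance. Its coefficients are nonnegative by the Cauchy–Binet formula. Unless $u\equiv0$, Cauchy–Schwarz against the first coordinate vector gives $s\,\partial_iu/u=s\,v_i^\top M^{-1}v_i\ge1$ in the interior. Thus (2) holds.

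Cuong et al. (2014) also consider the one-sided objective $\sum_{g\notin V}p(g)L(h,g)$, where $h$ is the target and $L$ is a loss on $H$ itself. They show that it need not be adaptive submodular. We can say exactly when it is.

**Proposition 8.** *The one-sided objective is adaptive submodular for all priors and pools if and only if $L$ is a multiple of the 0–1 loss.*

*Proof.* Its benefits are given by (1) with $W(V)=\sum_{g,g'\in V}p(g)p(g')L(g,g')$. Therefore

$$
D_h(V)=\frac{2p(h)}{p(V)}\sum_{g\in V}p(g)L(h,g).
$$

For the 0–1 loss this increases with $V$. Conversely, applying $(\star)$ to $\{h,g\}\subset\{h,g,g'\}$ gives $L(h,g')\ge L(h,g)\,p(g)/(p(g)+p(h))$. Letting $p(h)/p(g)\to0$ shows that each row of $L$ is constant off the diagonal. By symmetry the constants agree. ∎

## 6 Application: Decision Making

Suppose each available decision is acceptable on some region of labels, and we may stop when the surviving labels lie in one region. Let $\mathcal K$ be the family of label sets that allow us to stop. It is closed under subsets. We assume that it contains all singletons and does not contain $Y$.

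An *obstruction* is a minimal set outside $\mathcal K$. Let $r$ be the largest size of an obstruction. Set $\kappa=r$ if, for every obstruction $B$ of size $r$ and every $i\notin B$, some $j\in B$ has $B-j+i\notin\mathcal K$. Otherwise set $\kappa=r+1$. Define

$$
u_{\mathcal K}(w)=\sum_{\substack{(y_1,\dots,y_\kappa)\in Y^\kappa\\ \{y_1,\dots,y_\kappa\}\notin\mathcal K}}w_{y_1}\cdots w_{y_\kappa}.
$$

**Theorem 9.** *The measure $u_{\mathcal K}$ is universal, and gives a proxy with $Q/\eta\le p_{\min}^{-\kappa}$ for every prior and pool. Conversely, take $N$ hypotheses of each label, the uniform prior, and any pool containing the point queries. Then every proxy has*

$$
Q/\eta\ \ge\ \frac{(N/2)^\kappa}{\kappa+1}.
$$

*Since $p_{\min}=1/(N|Y|)$ here, the exponent $\kappa$ is optimal for every $\mathcal K$.*

*Proof.* Let $\chi$ be the indicator of the $\kappa$-tuples whose entries form a set outside $\mathcal K$. We claim that for any such tuple and any label $i$, some position can be overwritten by $i$ while keeping $\chi=1$.

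If the tuple contains an obstruction of size less than $\kappa$, overwrite a position not needed for that obstruction. Otherwise $\kappa=r$ and the tuple lists an obstruction $B$. The claim is then trivial for $i\in B$, and holds by the definition of $\kappa$ for $i\notin B$.

Writing $y^{t\to i}$ for the overwritten tuple, we have shown that $\sum_t\chi(y^{t\to i})\ge\chi(y)$. Multiplying by $w_{y_1}\cdots w_{y_\kappa}$ and summing over $y$ gives $s\,\partial_iu_{\mathcal K}\ge u_{\mathcal K}$. All second derivatives are nonnegative, so (2) holds. Because $\kappa\ge r$, the measure is positive exactly on unresolved version spaces. There it lies in $[p_{\min}^\kappa,1]$.

For the converse, let $U\in\mathcal U$ be given by Lemma 2. There is a set $S=\{i_0,\dots,i_{\kappa-1}\}$ with

$$
S\notin\mathcal K,\qquad S-i_t\in\mathcal K\quad(1\le t<\kappa). \tag{4}
$$

If $\kappa=r$, take a largest obstruction. If $\kappa=r+1$, take $B+i_0$, where $B$ and $i_0$ witness the failure of the exchange condition.

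Consider the sets that consist of all hypotheses labeled $i_0,\dots,i_t$ and one hypothesis for each other label in $S$. Let $M_t$ be the least value of $U$ on these sets.

A set with one hypothesis per label of $S$ has $U\ge\eta$. Adding the other hypotheses labeled $i_0$ one at a time, Lemma 5 gives

$$
M_0\ge\frac\eta2\prod_{n=\kappa+1}^{N+\kappa-1}\Big(1+\frac1n\Big)\ge\frac{\eta N}{2(\kappa+1)}.
$$

For $t\ge1$, let $V$ attain $M_t$. Remove its hypotheses $h_1,\dots,h_N$ labeled $i_t$ to obtain $X$. Then $U(X)=0$ by (4), and $p(X)\ge p(V)/2$. Put $Z_n=X+h_1+\dots+h_n$. Condition $(\star)$ yields

$$
D_{h_n}(Z_n)\ge D_{h_n}(X+h_n)=U(X+h_n)\ge M_{t-1}.
$$

Hence $W(V)=\sum_np(Z_n)D_{h_n}(Z_n)\ge Np(X)M_{t-1}$, and so $M_t\ge NM_{t-1}/2$. The bound follows from $Q\ge M_{\kappa-1}$. ∎

By (4), the label $i_0$ lies in at least $\kappa-1$ distinct regions. So $\kappa$ is at most one more than the maximum overlap, and it can be far smaller.

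- To locate a point of $\mathbb R^d$ within a ball of given radius, Helly's theorem gives $\kappa\le d+2$, however many regions overlap.
- To reach a given diameter in any metric, $\kappa\le3$.
- To produce a list of $\ell<|Y|$ labels containing the true one, $\kappa=\ell+1$. In particular, equivalence class edge cutting has the optimal exponent.

## 7 Application: Identification under an Arbitrary Prior

Now only singletons are resolved. Sort the prior as $p_1\ge\dots\ge p_m$, with $m\ge2$, and define

$$
t_i=p_i+\dots+p_m,\qquad\lambda_i=p_i/t_i,\qquad\Lambda(p)=\sum_{i=1}^m\lambda_i.
$$

One has $\ln m\le\Lambda(p)\le\min\{m,\,1+\ln(1/p_{\min})\}$.

**Theorem 10.** *For every prior, some universal measure gives a proxy with $Q/\eta\le4^{\Lambda(p)}$. If the pool contains the point queries, every proxy has $Q/\eta\ge2^{\Lambda(p)-3}$.*

*Proof.* For the lower bound, apply Lemmas 2 and 5 to the tails $\{m-1,m\}\subset\dots\subset\{1,\dots,m\}$. The relative increments are $\lambda_{m-2},\dots,\lambda_1$, whose sum is at least $\Lambda(p)-2$.

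For the upper bound, partition $H$ into classes, and let $q_C$ be the least probability in class $C$. Put

$$
P(V)=\prod_C\Big(1+\frac{p(V\cap C)}{q_C}\Big),
$$

and let $U=P$ on nonempty sets. We first check $(\star)$, for any partition.

Fix $X$ and distinct $g,h\notin X$, and let $s=p(X)$. For the class $C$ of $h$, let $\rho_h=p(h)/(q_C+p(X\cap C))$, and define $\rho_g$ likewise. Then $P(X+h)=(1+\rho_h)P(X)$ and

$$
D_h(X+h)=P(X)\rho_h+P(X)\frac{p(h)}{s+p(h)}.
$$

Now replace $X$ by $X+g$.

- If $g$ and $h$ share a class, the first term is unchanged. The second does not decrease, because $q_C\le p(h)$ gives $\rho_g\ge p(g)/(s+p(h))$.
- Otherwise the first term grows by $P(X)\rho_g\rho_h\ge\frac{P(X)p(g)p(h)}{(s+p(g))(s+p(h))}$. The second falls by at most $\frac{P(X)p(g)p(h)}{(s+p(g)+p(h))(s+p(h))}$, which is smaller.

So $U\in\mathcal U$. By Theorem 1, $\bar U$ is universal and nondecreasing. Adding a hypothesis raises $P$ by at least $1$, so $\bar U\ge1$ on pairs. Thus $\bar U$ gives a proxy with $Q/\eta\le P(H)$.

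Choose the classes by cutting the sorted list after every $j$ with $\lambda_j\ge1/2$. A class $C=\{i,\dots,j\}$ then contributes

$$
1+\frac{p(C)}{p_j}=2+\frac{t_i-t_j}{p_j}\le\frac{2t_i}{t_j}=2\prod_{l=i}^{j-1}\frac1{1-\lambda_l}\le4^{\lambda_i+\dots+\lambda_j}.
$$

The last step uses $2\le4^{\lambda_j}$ and the bound $1/(1-\lambda)\le4^\lambda$ on $[0,1/2]$. Multiplying over the classes finishes the proof. ∎

For $p_i\propto2^{-i}$ we have $\Lambda(p)\ge m/2$. With point queries in the pool, no proxy for this prior has $\ln(Q/\eta)=o(m)$. The $O(\log m)$ approximation of Gupta et al. (2017) for arbitrary priors and costs therefore cannot be obtained by putting a better proxy into the bounds of §4.

## 8 Hardness Results

We first show that Theorem 6 has no analogue for general self-certifying instances.

**Theorem 11.** *Unless P = NP, no polynomial-time policy approximates the worst-case cost within any constant factor on self-certifying, adaptive monotone, adaptive submodular instances with $Q/\eta\le2$. This holds even when the answers are independent bits.*

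*Proof.* Take a feasible Set Cover instance with $n$ sets, and make each set a unit-cost query. Each query independently *fails* with probability $\varepsilon=1/(2n)$, and otherwise succeeds. Let $R(A)=0$ if $A$ is a cover, and $R(A)=2-|A|/n$ otherwise.

If $\psi$ contains a success, put $f(\psi)=2$. If it consists of failures on the set $A$, put $f(\psi)=2-R(A)$. The instance is self-certifying, with $Q=2$ and $\eta\ge1$.

All benefits vanish after a success or a cover. After failures on a non-cover $A$,

$$
\Delta(e\mid\psi)=R(A)-\varepsilon R(A+e)\in[R(A)-1/n,\ R(A)].
$$

Every proper superset of $A$ has $R\le R(A)-1/n$. Hence $f$ is adaptive monotone and adaptive submodular.

When all queries fail, a policy must select a cover. Conversely, selecting any cover always reaches $Q$. So the optimal worst-case cost is the size of a minimum cover, and simulating a policy on failures produces a cover no larger than its worst-case cost. Approximating Set Cover within any constant is NP-hard (Dinur and Steurer, 2014). ∎

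Our second result shows that (3) cannot be replaced by an efficiently checkable condition unless P = NP.

**Theorem 12.** *Deciding whether $u_L$ is universal, for a rational loss $L$, is coNP-hard.*

*Proof.* Take a graph and an integer $k\ge2$. Replace each vertex by $k$ nonadjacent twins, which preserves the clique number, and let $A$ be the new adjacency matrix. The labels are the vertices and one extra label $0$. Set $L(v,v')=1+A_{vv'}$ for distinct vertices, and $L(0,v)=1-\frac1{2(k-1)}$.

Inequality (3) at $i$ reads

$$
\sum_{j,l}\mu_j\mu_l\big(L(i,j)+L(i,l)-L(j,l)\big)\ge0.
$$

If $i$ is a vertex, every coefficient is nonnegative. If $i=0$, the terms involving $\mu_0$ vanish. The condition becomes

$$
1-\|\mu\|_2^2+\mu^\top A\mu\le2-\frac1{k-1}
$$

for all distributions $\mu$ on the vertices.

If there is no $k$-clique, then $\mu^\top A\mu\le1-1/(k-1)$ by the theorem of Motzkin and Straus (1965), and the condition holds. If there is one, the uniform distribution on its $k^2$ twins makes the left side $2-1/k-1/k^2$, and the condition fails. ∎

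## 9 Related Work

### 9.1 Adaptive Submodular Proxies

Golovin and Krause (2011, §9) treat version space mass by showing that the benefit of a query increases with the mass of each answer. The proofs for the proxies mentioned in §1 follow this plan for particular polynomials, and it is our starting point as well.

The closest general result is a sufficient condition of Grammel et al. (2016). They obtain an adaptive submodular objective by multiplying the shortfall of a monotone submodular utility by the mass of the version space. Applied to a count of obstructions, their construction gives the exponent $r+1$ in §6. The exact exponent and the lower bound are the new parts of Theorem 9. We know of no earlier necessary and sufficient condition for universality.

### 9.2 Guarantees without Adaptive Submodularity

Cuong et al. (2014) and Sabato (2016) use pointwise submodularity to obtain worst-case guarantees for version space objectives. Tosh and Dasgupta (2017) use average pairwise distance to bound label complexity. Navidi et al. (2020) give logarithmic approximations of expected cost for explicitly listed hypotheses.

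As these works illustrate, adaptive submodularity is not necessary for a good algorithm. Our lower bounds in §6 and §7 concern the guarantees obtainable through $Q/\eta$, and are not inapproximability results.

### 9.3 Lower Bounds

Deshpande et al. (2014) prove lower bounds on the goal value of pointwise submodular proxies for Boolean function evaluation, by following a chain of partial assignments. Lemma 5 is an argument in the same spirit for the adaptive notion. Harris and Nagarajan (2024) show that the greedy policy can exceed the factor $1+\ln Q$ in expected cost. Theorem 11 concerns worst-case cost and applies to all efficient policies.

## 10 Conclusions

A measure of the version space is adaptive submodular for every pool exactly when it is so for point queries. This reduces verification to a local inequality, which for pairwise losses is the Cover–Hart inequality. It also determines how economical a proxy can be, and removes the smallest probability from the worst-case guarantee. Restricted pools can admit further measures, as independent answers do for entropy. Characterizing those measures for other natural pools remains open.

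## References

- H. Al-Thani, Y. Cui, V. Nagarajan (2022). Minimum cost adaptive submodular cover. arXiv:2208.08351.
- Y. Chen, S. Javdani, A. Karbasi, J. A. Bagnell, S. Srinivasa, A. Krause (2015). Submodular surrogates for value of information. *AAAI*.
- T. Cover, P. Hart (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13.
- N. V. Cuong, W. S. Lee, N. Ye (2014). Near-optimal adaptive pool-based active learning with general loss. *UAI*.
- A. Deshpande, L. Hellerstein, D. Kletenik (2014). Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. *SODA*.
- I. Dinur, D. Steurer (2014). Analytical approach to parallel repetition. *STOC*.
- H. Esfandiari, A. Karbasi, V. Mirrokni (2021). Adaptivity in adaptive submodularity. *COLT*.
- T. Gneiting (2012). On the Cover–Hart inequality: What's a sample of size one worth? *Stat* 1.
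- D. Golovin, A. Krause (2011). Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR* 42. Section numbers refer to the revised version, arXiv:1003.3967.
- D. Golovin, A. Krause, D. Ray (2010). Near-optimal Bayesian active learning with noisy observations. *NIPS*.
- N. Grammel, L. Hellerstein, D. Kletenik, P. Lin (2016). Scenario submodular cover. arXiv:1603.03158.
- A. Gupta, V. Nagarajan, R. Ravi (2017). Approximation algorithms for optimal decision trees and adaptive TSP problems. *Math. Oper. Res.* 42.
- B. Harris, V. Nagarajan (2024). Lower bound on the greedy approximation ratio for adaptive submodular cover. Preprint.
- S. Javdani, Y. Chen, A. Karbasi, A. Krause, J. A. Bagnell, S. Srinivasa (2014). Near optimal Bayesian active learning for decision making. *AISTATS*.
- T. Motzkin, E. Straus (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17.
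- F. Navidi, P. Kambadur, V. Nagarajan (2020). Adaptive submodular ranking and routing. *Oper. Res.* 68.
- S. Sabato (2016). Submodular learning and covering with response-dependent costs. arXiv:1602.07120.
- C. Tosh, S. Dasgupta (2017). Diameter-based active learning. *ICML*.

## Appendix A: Additional Proofs

### A.1 Proof of Theorem 1

Suppose $(\star)$ holds and $U$ is nonnegative on singletons. Then $D_h(V)\ge D_h(\{h\})=U(\{h\})\ge0$. For $X\subseteq V$, list $V\setminus X$ as $h_1,\dots,h_n$, and put $Z_t=X+h_1+\dots+h_t$. Telescoping gives

$$
W(V)-W(X)=\sum_tp(Z_t)D_{h_t}(Z_t). \tag{5}
$$

In particular, $W\ge0$.

Let $V\ne\emptyset$ and $g\notin V$, and apply (5) to $X+g\subseteq V+g$. Each factor $D_{h_t}$ weakly increases. Each factor $p(Z_t)$ is multiplied by $1+p(g)/p(Z_t)\ge p(V+g)/p(V)$. Therefore

$$
\frac{W(V+g)-W(X+g)}{p(V+g)}\ \ge\ \frac{W(V)-W(X)}{p(V)}. \tag{6}
$$

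Taking $X=\emptyset$ shows that $U(V+g)\ge U(V)$.

Given a query $e$, let $X$ be the possibly empty set of hypotheses in $V$ that answer $e$ as $g$ does. Let $T\ge0$ be the sum of $W$ over the other blocks. By (1) and (6),

$$
\Delta(e\mid V+g)=\frac{W(V+g)-W(X+g)-T}{p(V+g)}\ge\frac{W(V)-W(X)-T}{p(V)}=\Delta(e\mid V).
$$

Observations shrink the version space, so $f_U$ is adaptive submodular. Benefits vanish on singletons, so they are nonnegative everywhere. This proves the first assertion. Applied to $\bar U$, it shows that statement 3 implies statement 1, which plainly implies statement 2.

Assume statement 2. For $h\in V$, the benefit $\Delta(e_h\mid\psi_V)$ equals $D_h(V)$ computed for $\bar U$. Since $V\subseteq V'$ implies $\psi_{V'}\subseteq\psi_V$, the function $\bar U$ satisfies $(\star)$. It is nonnegative by (5), so $\bar U\in\mathcal U$. ∎

### A.2 Proof of Theorem 3

Let $\omega=su$ and $G_j=\partial_j\omega/s=\partial_ju+u/s$. Then

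$$
s^2\partial_iG_j=s^2\partial_i\partial_ju+s\,\partial_iu-u.
$$

So (2) says that each $G_j$ is nondecreasing in every coordinate. Write $\mathbf 1_j$ for the $j$th unit vector.

*Necessity.* Let $w$ and $w+b\mathbf 1_i$ be interior points with $b>0$, and let $a>0$ be small. Take one hypothesis of mass $w_y$ for each label $y$, and a hypothesis $h$ of label $j$ and mass $a$. Call this set $V$. Add a hypothesis $g$ of label $i$ and mass $b$, and one more that carries the remaining mass. Since $u(a\mathbf 1_j)\to0$ as $a\to0$,

$$
\frac{\Delta(e_h\mid V)}a=\frac{\omega(w+a\mathbf 1_j)-\omega(w)-a\,u(a\mathbf 1_j)}{a\,(s(w)+a)}\longrightarrow G_j(w).
$$

Likewise $\Delta(e_h\mid V+g)/a\to G_j(w+b\mathbf 1_i)$. Universality gives $G_j(w)\le G_j(w+b\mathbf 1_i)$.

*Sufficiency.* For $x>0$ and $a>0$ with $s(x)+a<1$,

$$
\frac{\omega(x+a\mathbf 1_j)-\omega(x)}{s(x)+a}=\int_0^a\frac{s(x)+t}{s(x)+a}\,G_j(x+t\mathbf 1_j)\,dt. \tag{7}
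$$

We claim that $G_j\ge0$. Suppose $G_j(w)<0$, and take $x=\varepsilon w$ and $a=w_j/2$ with $\varepsilon\le1/2$. Then $x+t\mathbf 1_j\le w$ throughout the integral, so the right side of (7) is at most $aG_j(w)/2<0$. As $\varepsilon\to0$, the left side tends to $u(a\mathbf 1_j)\ge0$, a contradiction.

Both factors in the integrand are thus nonnegative and nondecreasing in $x$. So the left side of (7) is nondecreasing in $x$, and by continuity this extends to the boundary. Taking $x=w(V-h)$, $a=p(h)$, and $j$ the label of $h$, we obtain $(\star)$.

*Scaling.* For interior $w$, the function $\gamma(t)=\sum_jw_jG_j(tw)$ is nonnegative and nondecreasing on $(0,1]$. It satisfies $\frac d{dt}\big(t\,u(tw)\big)=t\gamma(t)$. Hence $u(tw)/t=\int_0^1z\,\gamma(tz)\,dz$ is nondecreasing in $t$. Continuity handles boundary points $w$. ∎

### A.3 Proof of Theorem 4

It suffices to check $(\star)$ for $X+h\subset X+h+g$. Put

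$$
\alpha=\frac{p(X)}{p(X+h)},\qquad\beta=\frac{p(X+g)}{p(X+g+h)},
$$

so that $0\le\alpha<\beta<1$. Let $x,x^h,x^g,x^{gh}$ be the vectors $(U_1,\dots,U_n)$ at $X$, $X+h$, $X+g$ and $X+g+h$. Theorem 1 and $(\star)$ give

$$
0\le x\le x^g\le x^{gh},\qquad x^h-\alpha x\le x^{gh}-\beta x^g.
$$

Let $z=\alpha x+(1-\beta)x^g$. Then $z\le x^g$ and $x^h\le z+(x^{gh}-x^g)$. Monotonicity and directional convexity yield

$$
F(x^h)\le F(z)+F(x^{gh})-F(x^g).
$$

Along any nonnegative direction, $F$ is continuous and midpoint convex, hence convex. Using this twice, together with $F(0)=0$,

$$
F(z)\le\beta F\big(\tfrac\alpha\beta x\big)+(1-\beta)F(x^g)\le\alpha F(x)+(1-\beta)F(x^g).
$$

Combining the two bounds gives $F(x^h)-\alpha F(x)\le F(x^{gh})-\beta F(x^g)$, which is $(\star)$. ∎

### A.4 Proof of Lemma 5

List $V_n$ as $h_1,h_2,\dots$ so that every $V_t$ is a prefix. Let $Z_j=\{h_1,\dots,h_j\}$, and put

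$$
d_j=D_{h_j}(Z_j),\qquad S_j=d_1+\dots+d_j,\qquad\nu_j=p(h_j)/p(Z_j).
$$

By (5), $U(Z_j)\le S_j$. Applying (5) again with $X=\{h_j\}$, and then $(\star)$,

$$
W(Z_j)\ge\sum_{l<j}p(Z_l+h_j)\,d_l=W(Z_{j-1})+p(h_j)S_{j-1}.
$$

Thus $d_j\ge\nu_jS_{j-1}$, and so $S_j\ge(1+\nu_j)S_{j-1}$. Moreover, by induction from $U(Z_0)=S_0=0$,

$$
U(Z_j)=(1-\nu_j)U(Z_{j-1})+d_j\ge\tfrac12(1-\nu_j)S_{j-1}+d_j\ge\tfrac12S_j.
$$

It follows that $U(V_n)\ge\frac12U(V_0)\prod_{j>|V_0|}(1+\nu_j)$.

The $\nu_j$ with $h_j\in V_t\setminus V_{t-1}$ sum to at least $\lambda_t$, so their factors multiply to at least $1+\lambda_t$. Finally, $1+\lambda\ge2^\lambda$ on $[0,1]$. ∎

### A.5 Proof of Theorem 6

We use the data dependent bound with costs from the appendix of Golovin and Krause (2011). For an adaptive monotone, adaptive submodular objective, it bounds the expected benefit of running any policy after $\psi$ by that policy's conditional expected cost times $\max_e\Delta(e\mid\psi)/c(e)$.

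Suppose the greedy policy has version space $V$ with $U(V)>0$. Since $U$ is nondecreasing, running the policy of cost at most $k$ from here gains all of $U(V)$. The greedy query $e$ therefore satisfies $c(e)\le k\,\Delta(e\mid V)/U(V)$.

Let $X$ be the version space after the actual answer. Put $\lambda=1-p(X)/p(V)$ and $\rho=U(X)/U(V)\le1$. Dropping the other blocks from (1) gives

$$
c(e)/k\le1-(1-\lambda)\rho.
$$

For the last query, the right side equals $1$. For every earlier query, $\rho>0$ and the right side is at most $\lambda+\ln(1/\rho)$.

Over the earlier queries, the logarithms sum to at most $\ln(Q/\eta)$. Lemma 5, applied to their version spaces in reverse order, shows that the values $\lambda$ sum to at most $\log_2(2Q/\eta)$. The total cost is at most

$$
\big(2+\ln(Q/\eta)+\log_2(Q/\eta)\big)k\ \le\ \big(2+2.45\ln(Q/\eta)\big)k.\qquad∎
$$
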